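# The worst-case error of the variational upper bound in two-level sigmoid networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant factor, the largest error in log-likelihood that the Jaakkola–Jordan upper bound can make in a two-level sigmoid network with given weights and arbitrary priors, biases and evidence. It is the sum of a log-determinant and a hereditary discrepancy of the weight matrix. The proof converts the upper bound into an efficiently computable lower bound. For $k$ observed variables, $n\ge k$ hidden variables and weights in $[-1,1]$, the worst error is $\Theta(k^{3/2}+k\log n)$, and no polynomial-time method has error $o(k^{3/2})$ unless NP $\subseteq$ BPP.

## 1 INTRODUCTION

The likelihood of the evidence in a densely connected belief network is a sum over exponentially many hidden configurations. For two-level networks, Jaakkola and Jordan (1996) bounded this sum from above by replacing each conditional probability with a tangent exponential. They paired the result with the mean field lower bound of Saul et al. (1996), and later applied the method to medical diagnosis (Jaakkola & Jordan, 1999). They observed that the upper bound is exact for vanishing weights and studied stronger weights by simulation. We ask which property of the weights decides how wrong the upper bound can be.

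Kearns and Saul (1998) and Ng and Jordan (2000) proved rates of convergence for related approximations when the weights are inversely proportional to the number of hidden variables. Barvinok and Hartigan (2010) corrected a similar bound for counting problems by a determinant, under hypotheses that ensure a local central limit theorem. Eldan (2020) bounded the mean field error in Ising and Potts models by a log-determinant. His theorem limits a partition function from above. We need to limit one from below, and in this direction a determinant alone turns out to be insufficient.

We answer the question for every weight matrix of a two-level sigmoid network, in the worst case over priors, biases and evidence. The error has two sources. The evidence may confine the inputs of the observed units to a small part of their range, which costs a log-determinant. The upper bound also treats the hidden variables as continuous, and binary configurations may be unable to reproduce its choice. This costs a hereditary discrepancy in the sense of Lovász et al. (1986). We show that both costs can occur and that together they bound the error. Akbas and Sra (2026) have recently developed Boolean small-ball inequalities as a tool for discrepancy theory. Here discrepancy is the hypothesis, and a lower bound on a probability is the conclusion.

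Section 2 states and proves the characterization and examines how the error scales with the size of the network. Section 3 carries the error bound over to noisy-OR networks with leaks, without a matching converse. Section 4 describes what remains open. The auxiliary inequalities are derived in the appendices.

## 2 SIGMOID BELIEF NETWORKS

The hidden variables $S_1,\dots,S_n\in\{0,1\}$ are independent, with prior means $p_j\in(0,1)$. They influence $k$ observed variables through a real $k\times n$ weight matrix $W$ and biases $b_i$ (weights from a parent clamped to one). We write $Q_\mu$ for the factorized distribution with means $\mu$, $E_\mu$ for its expectation, and $\|\cdot\|$ for the Euclidean norm. With $g(t)=1/(1+e^{-t})$, the likelihood of the evidence $y\in\{0,1\}^k$ is

$$P(y)=E_p\,e^{-f(S)},\qquad f(x)=-\sum_i\log g(\eta_i(x)),\qquad \eta_i(x)=(2y_i-1)\big(b_i+(Wx)_i\big).\tag{1}$$

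The function $f$ is defined for all real $x$, and $0\preceq\nabla^2f\preceq W^TW/4$. The upper bound of Jaakkola and Jordan is

$$U(y)=\min_{\xi\in[0,1]^k}E_p\,e^{a_\xi(S)},\qquad a_\xi(x)=\sum_i\big[\xi_i\eta_i(x)-H(\xi_i)\big]\ \ge\ -f(x),\tag{2}$$

where $H$ is the binary entropy. We use its standard dual form

$$\log U(y)=-\min_{\mu\in[0,1]^n}F(\mu),\qquad F(\mu)=f(\mu)+\mathrm{KL}(Q_\mu\|Q_p).\tag{3}$$

To verify (3), recall that $\log E_pe^{a(S)}=\max_\mu\{a(\mu)-\mathrm{KL}(Q_\mu\|Q_p)\}$ for affine $a$. Hence $\log U\ge-\min F$. The minimizer $\mu$ of $F$ lies in the open cube, and $\xi_i=g(-\eta_i(\mu))$ makes $a_\xi$ tangent to $-f$ there. The same $\mu$ then maximizes $a_\xi-\mathrm{KL}$, which gives equality.

For any $\mu\in(0,1)^n$, changing the measure from $Q_p$ to $Q_\mu$ yields

$$P(y)=e^{-F(\mu)}\,E_\mu\,e^{-\Psi(S)},\qquad \Psi(x)=f(x)-f(\mu)+\sum_j(x_j-\mu_j)\log\frac{\mu_j(1-p_j)}{p_j(1-\mu_j)}.\tag{4}$$

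At the minimizer of $F$, the expectation in (4) equals $P(y)/U(y)$.

The quantity we wish to determine is

$$\Delta(W)=\sup_{p,\,b,\,y}\ \log\frac{U(y)}{P(y)}.$$

A *coloring* of a set $J\subseteq\{1,\dots,n\}$ is a vector $\chi$ with entries $\pm1$ on $J$ and $0$ elsewhere. The relevant form of hereditary discrepancy is

$$D(W)=\max_J\ \min_{\chi\text{ a coloring of }J}\ \sum_{i=1}^k\log\cosh\frac{(W\chi)_i}{4}.$$

It is small when every set of hidden variables can be split into two groups with nearly the same effect on the observed layer.

**Theorem 1.** *For every real matrix $W$,*

$$\max\Big\{D(W),\ \tfrac12\log\det\Big(I+\frac{W^TW}{240}\Big)\Big\}\ \le\ \Delta(W)\ \le\ 2D(W)+\log\det\Big(I+\frac{W^TW}{8}\Big).\tag{5}$$

Since $\log(1+30t)\le30\log(1+t)$, the two sides differ by a factor of at most 62, whatever the size of the network or of its weights. We prove the right inequality in section 2.1 and the left one in section 2.2.

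### 2.1 LOWER BOUND ON THE LIKELIHOOD

We need a lower bound on the expectation in (4). Jensen's inequality would give the mean field bound, which pays for the fluctuations of all $n$ hidden variables. Our plan is to first let a subset $J$ of the variables take continuous values. A suitably weighted sum of these relaxed expectations is always at least one. We then round the continuous variables, paying the discrepancy, and find that the weights add up to a determinant.

The first step is the following inequality (see appendix A).

**Lemma 1.** *Let $\Psi$ be twice continuously differentiable near $[0,1]^n$, with $0\preceq\nabla^2\Psi\preceq A$ on the cube. Let $\mu\in(0,1)^n$ and $\Psi(\mu)=0$. Then*

$$1\le\sum_J\det A_{JJ}\prod_{j\in J}\mu_j(1-\mu_j)\sum_{s\in\{0,1\}^{J^c}}Q_\mu(s)\int_{[0,1]^J}e^{-\Psi(x_J,s)}\,dx_J.\tag{6}$$

Here $J$ ranges over all subsets, $Q_\mu(s)$ is a marginal probability, and the term $J=\emptyset$ is $E_\mu e^{-\Psi(S)}$.

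For the second step, let $d\ge0$. Call $\Psi$ *$d$-balanced* if every $J$ has a coloring $\chi$ such that

$$\tfrac12\big[\Psi(x+t\chi)+\Psi(x-t\chi)\big]\le\Psi(x)+2td\tag{7}$$

whenever $0<t\le\frac12$ and $x\pm t\chi$ lie in the cube. The rounding argument of Lovász et al. (1986) gives the next statement (see appendix B).

**Lemma 2.** *Let $\Psi$ be continuous and $d$-balanced, and let $\ell$ be affine. For each $x\in[0,1]^n$ there is an $S\in\{0,1\}^n$ that agrees with $x$ wherever $x_j\in\{0,1\}$ and satisfies $\Psi(S)+\ell(S)\le\Psi(x)+\ell(x)+2d$.*

Suppose $\Psi$ satisfies the hypotheses of both lemmas. Fix $J$ and $s$, and take

$$\ell(x)=-\sum_{j\in J}\big[x_j\log\mu_j+(1-x_j)\log(1-\mu_j)\big].$$

At a vertex, $e^{-\ell(S)}=Q_\mu(S_J)$. Lemma 2 therefore implies

$$e^{-\Psi(x_J,s)}\le e^{2d+\ell(x)}\sum_{S_J}Q_\mu(S_J)\,e^{-\Psi(S_J,s)}.$$

The weighted inequality of arithmetic and geometric means gives

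$$\prod_{j\in J}\mu_j(1-\mu_j)\int_{[0,1]^J}e^{\ell(x)}\,dx_J=\prod_{j\in J}\int_0^1\mu_j^{1-t}(1-\mu_j)^t\,dt\le2^{-|J|}.$$

We insert both estimates into (6). The sums over $s$ and $S_J$ combine into $E_\mu e^{-\Psi(S)}$, and $\sum_J2^{-|J|}\det A_{JJ}=\det(I+A/2)$. Thus

$$E_\mu\,e^{-\Psi(S)}\ \ge\ \frac{e^{-2d}}{\det(I+A/2)}.\tag{8}$$

For the function $\Psi$ in (4) we may take $A=W^TW/4$. To find $d$, put $L(\eta)=-\log g(\eta)$ and observe that

$$\tfrac12\big[L(\eta+h)+L(\eta-h)\big]-L(\eta)=\tfrac12\log\frac{\cosh\eta+\cosh h}{\cosh\eta+1}\le\log\cosh\frac h2 .$$

Affine terms cancel in (7). By convexity, $\log\cosh(tu/2)\le2t\log\cosh(u/4)$ for $0<t\le\frac12$. Applying this with $u=(W\chi)_i$ and summing over $i$ shows that $\Psi$ is $D(W)$-balanced. Equations (4) and (8) now give, for every $\mu\in(0,1)^n$,

$$\log P(y)\ \ge\ -F(\mu)-\log\det(I+W^TW/8)-2D(W).\tag{9}$$

Choosing the minimizer of $F$ proves the right inequality of Theorem 1.

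A standard vertex argument (cf. Bárány & Grinberg, 1981) makes (9) computable. Let $r$ be the rank of $W$, and let $\gamma(W)^2$ be the sum of its $r$ largest squared column norms. Consider the polytope of vectors $x\in[-1,1]^n$ that are supported on $J$ and satisfy $Wx=0$. At a vertex of this polytope, all but at most $r$ of the coordinates in $J$ equal $\pm1$. Rounding those independently and without bias gives a coloring with $E\|W\chi\|^2\le\gamma(W)^2$. Hence

$$\text{every }J\text{ has a coloring with }\|W\chi\|\le\gamma(W).\tag{10}$$

Using $\log\cosh u\le\min\{u^2/2,|u|\}$ and the Cauchy–Schwarz inequality, we obtain

$$\log P(y)\ \ge\ -F(\mu)-\log\det\Big(I+\frac{W^TW}8\Big)-\min\Big\{\frac{\gamma(W)^2}{16},\ \frac{\gamma(W)\sqrt k}{2}\Big\}.\tag{11}$$

This bound has three useful properties: (i) it holds even if the minimization of $F$ is stopped early; (ii) the two corrections depend only on $W$, so they are computed once for all priors, biases and evidence; (iii) although it does not always improve on the mean field bound, the improvement can be large.

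To illustrate (iii), take $k=2$, all weights 1, biases $-n/2$, priors $\frac12$ and $y=(1,0)$. Then $U=\frac14$, and (11) at $\mu=p$ is within $\log(1+n/4)+\frac18$ of $\log U$. The mean field bound is $-E_\mu f(S)-\mathrm{KL}(Q_\mu\|Q_p)$. Here $f(S)\ge|h|$, where $h=\sum_jS_j-n/2$. Let $v=\sum_j\mu_j(1-\mu_j)$. If $v\le n/8$, Pinsker's inequality gives $\mathrm{KL}\ge n/2-2v\ge n/4$. Otherwise, Hölder's inequality and $E_\mu(h-E_\mu h)^4\le3v^2+v$ give

$$E_\mu|h|\ge\tfrac12E_\mu|h-E_\mu h|\ge\frac{v^{3/2}}{2\sqrt{3v^2+v}}=\Omega(\sqrt n).$$

Every mean field bound thus has error $\Omega(\sqrt n)$ in this network, while (11) has error $O(\log n)$.

### 2.2 PRIORS AND BIASES THAT FORCE THE ERROR

Given $\mu\in(0,1)^n$, set all $y_i=1$ and $b=-W\mu$, and choose the priors so that

$$\log\frac{\mu_j(1-p_j)}{p_j(1-\mu_j)}=\frac12\sum_iW_{ij}.$$

Since $-\log g(h)=\log2-h/2+\log\cosh(h/2)$, the gradient of $F$ vanishes at $\mu$, and

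$$\Psi(x)=\sum_i\log\cosh\frac{(W(x-\mu))_i}{2}.$$

Equations (3) and (4) give

$$e^{-\Delta(W)}\le E_\mu\prod_i\operatorname{sech}\frac{(W(S-\mu))_i}{2}.\tag{12}$$

By continuity, (12) holds for all $\mu$ in the closed cube. We use it in two ways.

First let $\mu_j=\frac12$ on the set $J$ that attains $D(W)$, and $\mu_j=0$ elsewhere. Then $2(S-\mu)$ is always a coloring of $J$, so the product in (12) is at most $e^{-D(W)}$. Hence $\Delta(W)\ge D(W)$.

Next average (12) over $\mu$ uniform on the cube. The variables $T_j=S_j-\mu_j$ are then independent, with density $1-|t|$ on $[-1,1]$. For such variables (see appendix C),

$$E\prod_i\operatorname{sech}\frac{(WT)_i}{2}\le\det\Big(I+\frac{W^TW}{24\pi^2}\Big)^{-1/2}.\tag{13}$$

As $24\pi^2<240$, this completes the proof of Theorem 1.

### 2.3 SCALING WITH NETWORK SIZE

**Theorem 2.** *Consider two-level sigmoid networks with $n\ge k$ and all $|W_{ij}|\le1$.*

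*(a) The largest value of $\Delta(W)$ is $\Theta(k^{3/2}+k\log n)$.*

*(b) There is a constant $c>0$ such that, unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm estimates $\log P(y)$ within $ck^{3/2}$, with probability $2/3$, on all such networks with rational parameters. This holds even for $n=k$ and uniform priors.*

For these weights $\gamma(W)\le k$. Hadamard's inequality gives $\det(I+W^TW/8)=\det(I+WW^T/8)\le(1+n/8)^k$. So by (11),

$$0\le\log\frac{U(y)}{P(y)}\le\tfrac12k^{3/2}+k\log(1+n/8).\tag{14}$$

For the converse, let the rows of $W$ be disjoint blocks of $\lfloor n/k\rfloor$ ones. The determinant in (5) then gives $\Delta(W)=\Omega(k\log(2n/k))$. Appendix D constructs matrices with $D(W)=\Omega(k^{3/2})$ for large $k$. Since $k\log k=O(k^{3/2})$, part (a) follows. Part (b) is also proved in appendix D. Consequently, when $n$ is polynomial in $k$ and NP $\not\subseteq$ BPP, the upper bound has the best worst-case order of error available to an efficient method on this class.

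Neither term of Theorem 1 can be omitted. A single row of ones has bounded discrepancy and a log-determinant of order $\log n$. The matrices of appendix D have discrepancy of order $k^{3/2}$ and a log-determinant of order at most $k\log k$.

The simulations of Jaakkola and Jordan (1996) drew the evidence from the network itself. In that situation the discrepancy term is not needed, as an argument of Kakade and Ng (2005) shows. Write $f_y$ for the function in (1). By (3) and Pinsker's inequality, $\log U(y)$ is at most the maximum over $\mathbb R^n$ of $-f_y(x)-2\|x-p\|^2$. The Hessian of this function is at least $-(4I+W^TW/4)$. Expanding about the maximum and integrating,

$$U(y)\,(2\pi)^{n/2}\det(4I+W^TW/4)^{-1/2}\le\int e^{-f_y(x)-2\|x-p\|^2}\,dx .$$

Since $\sum_ye^{-f_y(x)}=1$, summing over $y$ gives $\sum_yU(y)\le\det(I+W^TW/16)^{1/2}$. By Markov's inequality, with probability at least $1-\delta$ over the evidence,

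$$\log\frac{U(y)}{P(y)}\le\tfrac12\log\det(I+W^TW/16)+\log\frac1\delta .$$

Errors much larger than the log-determinant therefore require evidence from a set that the model considers unlikely. For $n$ by $n$ networks with independent $N(0,\sigma^2)$ weights, Jensen's inequality bounds the mean error per observed variable by $\frac12\log(1+n\sigma^2/16)$. This depends only on $\sigma\sqrt n$, the scaling variable used in those simulations.

## 3 NOISY-OR NETWORK

Inequality (8) does not depend on the sigmoid function. Consider a two-level noisy-OR network with finite weights $\theta_{ij}\ge0$ and leak probabilities $q_{i0}=1-e^{-\theta_{i0}}\in(0,1)$. With $t_i(x)=\theta_{i0}+\sum_j\theta_{ij}x_j$, we have

$$f(x)=-\sum_{i:\,y_i=1}\log\big(1-e^{-t_i(x)}\big)+\sum_{i:\,y_i=0}t_i(x).$$

The noisy-OR upper bound of Jaakkola and Jordan again optimizes over tangents, so (3) and (4) remain valid.

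The second derivative of $-\log(1-e^{-t})$ is $e^{-t}/(1-e^{-t})^2$, which decreases in $t$. Thus $\nabla^2f\preceq V^TV$ on the cube, where $V$ has one row for each positive finding and

$$V_{ij}=\theta_{ij}\,\frac{\sqrt{1-q_{i0}}}{q_{i0}}.$$

The left side of (7) exceeds $\Psi(x)$ by at most $t^2\|V\chi\|^2/2$. By (10), $\Psi$ is $d$-balanced with $d=\gamma(V)^2/8$, and (8) yields

$$\log\frac{U(y)}{P(y)}\le\log\det(I+V^TV/2)+\tfrac14\gamma(V)^2.\tag{15}$$

Negative findings contribute nothing to this bound. We do not claim that (15) has the right order for every network.

Without leaks, no bound in terms of the weights alone is possible. For one positive finding with one parent, $P\le p$. Taking $\mu=\frac12$ in (3) gives $U\ge2(1-e^{-\theta/2})\sqrt{p(1-p)}$, so $U/P\to\infty$ as $p\to0$.

## 4 DISCUSSION AND FUTURE WORK

In a two-level sigmoid network, the singular values and the hereditary discrepancy of the weights determine the worst-case error of the variational upper bound to within a constant factor. The proof also supplies a lower bound, so that one convex optimization produces both ends of an interval whose width is known in advance.

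We have not found the best constants. For large singular values, the coefficient of the log-determinant is $\frac12$ on the left of (5) and $1$ on the right, and it would be interesting to close this difference. A two-sided characterization for noisy-OR networks also remains open. In deeper networks the function corresponding to $f$ is no longer convex, so Lemma 1 does not apply as it stands.

## A DETERMINANT EXPANSION

To prove Lemma 1, we perturb $\Psi$ by a random linear function and classify the perturbations by the face of the cube on which the optimum falls. Random perturbations of this kind are used for sampling by Papandreou and Yuille (2011). The piecewise linear function below and the sum over faces have precedents in the theory of regression quantiles (Koenker & Bassett, 1978).

Let $\rho_j(u)=\max\{(1-\mu_j)u,\,-\mu_ju\}$ and $\phi_j(u)=\mu_j(1-\mu_j)e^{-\rho_j(u)}$. Then

$$\int_0^\infty\phi_j=\mu_j,\qquad\int_{-\infty}^0\phi_j=1-\mu_j,\tag{16}$$

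so $\phi(c)=\prod_j\phi_j(c_j)$ is a probability density on $\mathbb R^n$.

For $c\in\mathbb R^n$, let $x$ maximize $c\cdot x-\Psi(x)$ over the cube. Write $x=(x_J,s)$, where $J$ is the set of coordinates strictly between 0 and 1. The first-order conditions say that

$$c=\nabla\Psi(x)+z,\tag{17}$$

where $z_j=0$ on $J$, $z_j\ge0$ if $s_j=1$, and $z_j\le0$ if $s_j=0$.

For fixed $(J,s)$, regard (17) as a map $(x_J,z_{J^c})\mapsto c$, defined on the product of $(0,1)^J$ with this orthant. The images of these maps cover $\mathbb R^n$. Each map is continuously differentiable with a block triangular derivative, whose determinant satisfies

$$0\le\det\big(\nabla^2\Psi(x)\big)_{JJ}\le\det A_{JJ}.$$

At any point of the domain,

$$\sum_j\rho_j(c_j)\ \ge\ c\cdot(x-\mu)\ =\ \nabla\Psi(x)\cdot(x-\mu)+\sum_{j\notin J}\rho_j(z_j)\ \ge\ \Psi(x)+\sum_{j\notin J}\rho_j(z_j).$$

The first step uses $x_j\in[0,1]$, the second uses the signs of $z$, and the third uses convexity and $\Psi(\mu)=0$. It follows that

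$$\phi(c)\le e^{-\Psi(x)}\prod_{j\in J}\mu_j(1-\mu_j)\prod_{j\notin J}\phi_j(z_j).$$

By the area formula, the integral of $\phi$ over the image of a map is at most the integral over its domain of $\phi(c)$ times the Jacobian. This inequality does not require injectivity. By (16), integrating over $z_{J^c}$ produces $Q_\mu(s)$. Summing over $(J,s)$ and using $\int\phi=1$ gives (6).

## B ROUNDING

We prove Lemma 2. The function $\Psi+\ell$ is also $d$-balanced. Suppose first that all coordinates of $x$ are multiples of $2^{-m}$, with $m\ge1$. Let $J$ be the set of coordinates that are odd multiples, and let $\chi$ be the coloring of $J$ from (7).

Both points $x\pm2^{-m}\chi$ lie in the cube, and their coordinates are multiples of $2^{-(m-1)}$. Coordinates equal to 0 or 1 are unchanged. At one of the two points, $\Psi+\ell$ has increased by at most $2^{1-m}d$. Repeating this step leads to a vertex, with total increase at most $\sum_{m\ge1}2^{1-m}d=2d$.

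A general $x$ is a limit of such dyadic points in the same face. Infinitely many of them round to the same vertex, and continuity gives the claim.

## C GAUSSIAN MIXTURE BOUND

We prove (13) from two scalar inequalities,

$$\operatorname{sech}\frac h2\le\frac1{1+h^2/8},\qquad E\,e^{\mathrm iuT_j}=\Big(\frac{\sin(u/2)}{u/2}\Big)^2\le\frac1{1+u^2/12}.$$

The first follows from the series for $\cosh$. The second is equivalent to $1/\sin^2v\ge1/v^2+1/3$. For $0<|v|<\pi$ this follows from the Laurent series of $1/\sin^2v$, whose coefficients are nonnegative. For $|v|\ge\pi$ the right side is less than one.

Let $\Omega$ and $\Omega'$ be diagonal matrices of sizes $k$ and $n$ with independent unit exponential entries. For such an entry $\omega$ we have $1/(1+a)=Ee^{-\omega a}$. The left side of (13) is therefore at most $E\,e^{-T^TMT/2}$, where $M=W^T\Omega W/4$. For fixed $\Omega$, let $u\sim N(0,M)$. Then

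$$E_T\,e^{-T^TMT/2}=E_uE_T\,e^{\mathrm iu\cdot T}\le E_{\Omega'}E_u\,e^{-u^T\Omega'u/12}=E_{\Omega'}\det\Big(I+\frac{W^T\Omega W\Omega'}{24}\Big)^{-1/2}.$$

By the Cauchy–Binet formula, this determinant has the form $\alpha+\beta\omega$ in each single diagonal entry $\omega$, with $\alpha\ge1$ and $\beta\ge0$. Put $\tau=\omega^{-1/2}$. The function $(\alpha+\beta\omega)^{-1/2}=\tau/\sqrt{\alpha\tau^2+\beta}$ is concave in $\tau$, and $E\tau=\sqrt\pi$. Hence

$$E(\alpha+\beta\omega)^{-1/2}\le(\alpha+\beta/\pi)^{-1/2}.$$

Replacing the entries of $\Omega$ and $\Omega'$ by $1/\pi$, one at a time, gives (13).

## D NETWORKS WITH LARGE DISCREPANCY

Let $Z\subset\mathbb R^m$ have at most $e^{N/200}$ elements, and let $R$ be an $N\times m$ matrix of independent uniform signs. For a fixed $z$, the Paley–Zygmund inequality shows that each row satisfies $|R_i\cdot z|\ge\|z\|/2$ with probability at least $3/16$. By Hoeffding's inequality, the probability that fewer than $N/8$ rows do so is at most $e^{-N/128}$. Thus, with probability at least $1-e^{-N/400}$,

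$$\sum_i|R_i\cdot z|\ge\frac{N\|z\|}{16}\qquad\text{for all }z\in Z.\tag{18}$$

For Theorem 2(a), take $N=k$, $m=\lfloor k/200\rfloor$ and $Z=\{\pm1\}^m$. Let $W$ be a matrix satisfying (18), padded with zero columns. Since $\log\cosh u\ge|u|-\log2$,

$$D(W)\ge\frac{k\sqrt m}{64}-k\log2=\Omega(k^{3/2})\qquad\text{for large }k.$$

For Theorem 2(b), we follow the idea of Charikar et al. (2011) and multiply a hard system of equations by a matrix of large discrepancy. Consider 3-CNF formulas with three distinct variables in each clause and exactly five occurrences of each variable. For some constant $\epsilon>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\epsilon$ of the clauses (Feige, 1998).

Given such a formula with $m$ clauses, take as hidden variables its $3m/5$ variables and two slack variables $s_a,s'_a$ for each clause $a$. All priors are $\frac12$. Define the affine functions

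$$z_a(S)=(\text{number of true literals in }a)-s_a-s'_a-1.$$

If the formula is satisfiable, some $S$ has $z(S)=0$. In the other case, $\|z(S)\|^2\ge\epsilon m$ for every $S$. The vector $z(S)$ takes at most $2^{3m}$ values, so (18) applies with $N=420m$.

For each row of $R$, create two observed units with the same input $h_i=R_i\cdot z(S)/5$, and set one to 1 and the other to 0. All weights lie in $[-1,1]$, and $k=2N$. Adding isolated hidden variables makes $n=k$. Each pair contributes $g(h_i)g(-h_i)$ to $P(y\mid S)$. This factor equals $\frac14$ at $h_i=0$ and never exceeds $e^{-|h_i|}$.

In the satisfiable case, therefore,

$$-\log P(y)\le(3m+k)\log2=O(k).$$

In the other case, with probability at least $1-e^{-N/400}$,

$$-\log P(y)\ge\frac{N\sqrt{\epsilon m}}{80}=\Omega(k^{3/2}).$$

For a sufficiently small constant $c$ and large $m$, an estimate with error at most $ck^{3/2}$ distinguishes the two cases. This would place NP in BPP.
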